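# Can a Helpful Adversary Choose Its Victim?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semirandom stochastic block model, an adversary may add edges inside communities and delete edges between them. When the signal is strong, it is known that such changes barely affect *how many* nodes an algorithm mislabels. We ask whether they can control *which* nodes.

Two nodes are named in advance, and the task is to decide whether they share a community. We find the sharp threshold for this task. For edge probabilities $a/n>b/n$ of bounded ratio, with $a=n^{\gamma+o(1)}$ and $a=o(n/\ln n)$, it is
$$\frac{a-b}{2}\,\ln\frac ab=\Big(1+\sqrt{\gamma(2-\gamma)}\Big)\ln n .$$
Below it, no algorithm beats a coin toss. Above it, a new semidefinite program succeeds with high probability. Without the adversary, a constant signal-to-noise ratio suffices to beat a coin toss, so the random-to-semirandom gap is unbounded. At constant degree, adding a bounded expected number of helpful edges hides any chosen node, however strong the communities are.

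## 1 Introduction

### 1.1 Background

In the stochastic block model $G(n,a/n,b/n)$ [HLL83], each of $n$ nodes receives an independent uniform spin $\sigma_w\in\{\pm1\}$. Pairs are joined independently, with probability $p=a/n$ if their spins agree and $q=b/n<p$ otherwise.

Two thresholds are well understood. For constant $a,b$, a partition correlated with the truth can be found exactly when $(a-b)^2>2(a+b)$. This was predicted by Decelle et al. [DKMZ11] and proved in [MNS15, Mas14, MNS18]. For $a=\alpha\ln n$ and $b=\beta\ln n$, the threshold for recovering every spin is $(\sqrt\alpha-\sqrt\beta)^2=2$ [ABH16, MNS16].

### 1.2 Semirandom Models and Named Nodes

Building on Blum and Spencer [BS95], Feige and Kilian [FK01] introduced a *monotone adversary*. It sees the spins and a precursor graph drawn from the block model. It may then add any edges inside communities and delete any edges between them.

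Moitra, Perry and Wein [MPW16] discovered that these changes can move the partial recovery threshold. Following Guédon and Vershynin [GV16], they also showed that it moves by at most a constant factor. The exact recovery threshold does not move [FK01, HWX16], and neither does the optimal error exponent [FC20, LM22].

Short of exact recovery, these guarantees all count mistakes. So does the recent algorithm of [HHM+26], which attains optimal accuracy under a budget of arbitrary edge changes. A user of a clustering often cares about a particular node, and such guarantees allow that node to be wrong every time. This suggests the following problem.

> **Named Recovery:**
> - Fix two nodes $u,v$, known to everyone.
> - Sample spins $\sigma$ and a precursor $G_{\rm pre}$ from $G(n,a/n,b/n)$.
> - A monotone adversary turns $G_{\rm pre}$ into $G$.
> - Given $G$, guess $\sigma_u\sigma_v$.

In the random model nothing new happens, because the nodes are exchangeable. The same is true if $u,v$ are drawn after the adversary acts. In both cases the guess can be made correct with high probability as soon as $(a-b)^2/(a+b)\to\infty$.

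The question comes from a mismatch discussed in [MPW16]. An adversary on a broadcast tree knows the root, whereas their graph adversary must work against all roots at once. Named recovery tells the graph adversary where the root is. Attacks on chosen nodes have been studied for budgeted, non-monotone edits [WMWR18, ZAG18]. For monotone changes we know of no earlier results beyond those implied by the partial and exact recovery thresholds.

### 1.3 Our Results

Throughout, $a>b>0$ may depend on $n$, and we assume
$$a/b=O(1),\qquad a=n^{\gamma+o(1)}\ \text{ for a fixed }\gamma\in[0,1],\qquad a=o(n/\ln n).$$
Define
$$\mu=\frac{a-b}{2},\qquad J=\mu\ln\frac ab,\qquad j^*(\gamma)=1+\sqrt{\gamma(2-\gamma)}=\Big(\sqrt{\gamma/2}+\sqrt{1-\gamma/2}\Big)^2 .$$
The quantity $J$ is within constant factors of $(a-b)^2/(a+b)$.

**Theorem 1.1 (main).**

1. *If $\limsup J/\ln n<j^*(\gamma)$, there is a monotone adversary against which every algorithm guesses $\sigma_u\sigma_v$ correctly with probability at most $\frac12+o(1)$.*
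2. *If $\liminf J/\ln n>j^*(\gamma)$, there is a polynomial-time algorithm, given the model parameters, that is correct with probability $1-o(1)$ against every monotone adversary.*

For $a=\alpha\ln n$ and $b=\beta\ln n$, the threshold is
$$(\alpha-\beta)\ln(\alpha/\beta)=2 .$$
The random model needs only $\alpha>\beta$, so the logarithmic regime has a random-to-semirandom gap of its own. Named recovery is still strictly easier than exact recovery, since $(\alpha-\beta)\ln(\alpha/\beta)\ge4(\sqrt\alpha-\sqrt\beta)^2$.

The adversary of [MPW16] only deletes edges. At subpolynomial degree ours only adds them, and it adds very few.

**Theorem 1.2.** *When $\gamma=0$, the adversary in Theorem 1.1 deletes nothing and adds at most $R\sim\mathrm{Pois}(\mu)$ edges, all incident to $v$. This applies in particular to all constants $a>b>0$.*

Our algorithm does not need to be told the names. It protects a set of nodes that is fixed before the adversary moves.

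**Theorem 1.3.** *Suppose $\liminf J/\ln n>j^*(\gamma)$. There is a set of* strong *nodes, determined by $(\sigma,G_{\rm pre})$, that contains each given node with probability $1-o(1)$. There is a polynomial-time algorithm such that, with probability $1-o(1)$, for every monotone change $G$ of $G_{\rm pre}$, the output on $G$ is correct on all strong nodes up to a global sign.*

*If $\gamma=0$, the algorithm can abstain on some of the other nodes and make no mistakes at all.*

For $\gamma=0$, labeling almost all nodes without a mistake is impossible below the same threshold, even with no adversary (Remark 3.2). So defending one named pair is exactly as hard as labeling almost everyone without error.

## 2 Models and Adversaries

### 2.1 Preliminaries

We write $V$ for the node set, and a.a.s. for "with probability $1-o(1)$". Call $\sigma$ *balanced* if $|\sum_w\sigma_w|\le\sqrt{n\ln n}$. This holds a.a.s.

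The *margin* $t_w$ of a node is its number of same-spin neighbors minus its number of opposite-spin neighbors, counted in $G_{\rm pre}$. Its mean is about $\mu$.

We will use the following identity twice. Let $f,g$ be functions of independent variables, and suppose the only variable they share is $e\sim\mathrm{Ber}(p)$. Then
$$\mathrm{Cov}(f,g)=p(1-p)D_fD_g,\qquad D_f=\mathbb E[f\mid e=1]-\mathbb E[f\mid e=0].\tag{1}$$

### 2.2 Discussion

This subsection gives intuition only.

**Impostors.** With probability about $e^{-J}$, a node's neighborhood looks typical of the *other* community. When $J<\ln n$, such impostors exist. Joining $v$ to impostors from its own community is a legal move, yet the new edges appear to cross. About $\mu$ of them cancel the margin of $v$.

**Sharing the cost.** At polynomial degree the adversary can do better. Let $\Delta\approx\sqrt{2a\ln n}$. A margin falls short of $\mu$ by $r\Delta$ with probability about $n^{-r^2}$.

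Near the threshold, $\mu\approx n^{\gamma/2}$. So $v$ has about $\mu$ neighbors with shortfall $r=\sqrt{\gamma/2}$, and its community has about $\mu$ nodes with shortfall $r=\sqrt{1-\gamma/2}$. These two groups have opposite margins when their shortfalls add up to $2\mu/\Delta\approx\sqrt{J/\ln n}$. The adversary then binds both groups and $v$ into a clique that could belong to either side. This gives the formula for $j^*$.

**Why voting is not enough.** A common way to fix individual labels is to take a majority vote over a rough partition. But the adversary can join $v$ to many nodes that the rough partition gets wrong. Our algorithm instead asks that the edges supporting a node form, together with those supporting all other nodes, a graph with the spectral properties of a random one. We show that a false claim then needs more false claims to support it than such a graph allows.

## 3 Hiding a Node at Subpolynomial Degree

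Here we prove Theorem 1.2. Assume $\gamma=0$ and $J\le(1-3c)\ln n$ for a constant $c>0$.

Let $(H,\tau)$ be a graph and spins from the block model on $n-1$ or $n$ nodes, with edge probabilities $p,q$. Write $\tau^w$ for $\tau$ with the spin of $w$ reversed, and set
$$L_w=\frac{\Pr(H\mid\tau^w)}{\Pr(H\mid\tau)} .$$
For $s\in\{\pm1\}$, an *$s$-flip* picks a node $w$ with $\tau_w=s$, with probability proportional to $L_w$, and replaces $\tau$ by $\tau^w$. We ignore the exponentially unlikely event that a community is too small for the choices made in this section.

The next lemma is an instance of the principle that importance sampling works once the number of samples exceeds the exponential of the relative entropy; see [CD18].

**Lemma 3.1.** *After an $s$-flip, the law of $(H,\tau^w,w)$ is within total variation distance $n^{-\Omega(1)}$ of the law of $(H,\tau,w')$, where $w'$ is uniform among the nodes of spin $-s$.*

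*Proof.* Let $n_{\pm s}$ be the community sizes under $\tau$, and let $Z=\sum_{w:\tau_w=s}L_w$. The first law gives the outcome $(H,\tau^w,w)$ mass $\Pr(H,\tau)L_w/Z$. The second gives it mass
$$\frac{\Pr(H,\tau^w)}{n_{-s}+1}=\frac{\Pr(H,\tau)L_w}{n_{-s}+1}.$$
Summing the differences over $w$, it suffices to bound $\mathbb E\,|1-Z/(n_{-s}+1)|$.

Since $\mathbb E[L_w\mid\tau]=1$, spin vectors with $|n_s-n_{-s}|>n^{2/3}$ contribute at most $(n+1)e^{-\Omega(n^{1/3})}$. Fix any other $\tau$.

Put $x=\ln(a/b)$ and let $\lambda>0$ be a small constant. The moment $\mathbb EL_w^{1+\lambda}$ is a product over the pairs containing $w$. Same-spin and opposite-spin pairs contribute, respectively,
$$1+q(e^{-\lambda x}-1)+\lambda(p-q)+O(p^2),\qquad 1+p(e^{\lambda x}-1)-\lambda(p-q)+O(p^2).$$
Therefore
$$\ln\mathbb EL_w^{1+\lambda}\le\tfrac a2(e^{\lambda x}-1)+\tfrac b2(e^{-\lambda x}-1)+o(1)\le\lambda J+\lambda^2ax^2+o(1).$$
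As $x\le2\mu/b$, we have $ax^2=O(J)$. For small $\lambda$ the right side is thus at most $\lambda(1-2c)\ln n+o(1)$. Setting $f_w=L_w\mathbf 1\{L_w\le n^{1-c}\}$, we obtain
$$\mathbb E[L_w-f_w]\le n^{-\lambda(1-c)}\,\mathbb EL_w^{1+\lambda}=O(n^{-c\lambda}).$$

Next, $\mathrm{Var}f_w\le n^{1-c}$. For distinct $w,z$ of spin $s$, the variables $f_w,f_z$ share only the pair $wz$. Given the status of that pair, $L_w$ has mean at most $2$, so (1) bounds their covariance by $4p$. Hence $\mathrm{Var}\sum_wf_w\le n^{2-c}+4pn^2$.

It follows that $\mathbb E|Z-n_s|\le n^{1-\Omega(1)}$. Finally, $n_s/(n_{-s}+1)=1+O(n^{-1/3})$. ∎

> **Adversary I:**
> - Let $s=\sigma_v$ and $H=G_{\rm pre}-v$. Let $\tau$ be the restriction of $\sigma$ to $H$.
> - Draw $R\sim\mathrm{Pois}(\mu)$ and apply $R$ successive $s$-flips to $\tau$, ending at $\tau'$. Let $I$ be the set of flipped nodes.
> - Join $v$ to every node of $I$.

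The flips are only bookkeeping. Every node of $I$ has true spin $s$, so the change is monotone.

*Proof of Theorem 1.2.* Condition on $s$ and $R$. We claim that $(H,\tau',I)$ is within $Rn^{-\Omega(1)}$ of $(H,\tau,I')$, where $I'$ is a uniform $R$-subset of $\{w:\tau_w=-s\}$.

This follows by induction. Apply one more flip, at $w$, to $(H,\tau,I')$. Given $(H,\tau^w,w)$, the set $I'$ is uniform among the spin $-s$ nodes of $\tau^w$ other than $w$. By Lemma 3.1, $I'\cup\{w\}$ is then a uniform subset of the next size, at an additional cost of $n^{-\Omega(1)}$. Since $\mathbb ER\le n^{o(1)}$, the total cost is $o(1)$.

Let $r=(p-q)/(1-q)$. The laws $\mathrm{Pois}(\mu)$ and $\mathrm{Bin}(n_{-s},r)$ are within $nr^2+|n_{-s}r-\mu|$ of each other, which is a.a.s. $o(1)$. So, up to an error of $o(1)$, the pair $(H,\tau')$ follows the block model independently of $s$, and $I$ contains each node with $\tau'_w=-s$ independently with probability $r$.

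The adversary never examined the edges at $v$, and $\tau'=\sigma$ outside $I$. Hence $v$ is adjacent to each node with $\tau'_w=s$ with probability $p$. It is adjacent to each remaining node with probability $r+(1-r)q=p$. These events are independent.

Thus $(G,\tau')$ is independent of $\sigma_v$, up to $o(1)$ in total variation. A.a.s. $u\notin I$, so $\sigma_u=\tau'_u$, and no guess of $\sigma_u\sigma_v$ beats $\frac12+o(1)$. ∎

**Remark 3.2.** In this parameter range, even in the random model, no algorithm a.a.s. labels all but $o(n)$ nodes without a mistake. By Lemma 3.1, its output on $H$ would a.a.s. label $w$ and some other node, and would agree up to sign with both $\tau$ and $\tau^w$. That is impossible.

## 4 Hiding a Node at Polynomial Degree

We now prove part 1 of Theorem 1.1 for $\gamma>0$. Fix $j$ with $\limsup J/\ln n<j<j^*(\gamma)$, and set $\Delta=\sqrt{2b\ln n}$.

Since $J\ge2\mu^2/a$, we have $a\sim b$ and eventually $2\mu\le\sqrt j\,\Delta$. The adversary can raise $a$ by first adding independent edges inside the communities. So we may assume $2\mu=\sqrt j\,\Delta$.

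Choose positive constants $r_0,r_1,\eta$ with
$$r_0+r_1=\sqrt j,\qquad(r_1+4\eta)^2<\gamma/2,\qquad(r_0+4\eta)^2<1-\gamma/2 .$$
Let $k=\lceil2\mu\rceil$ and $d=\lfloor(b-\mu)/2\rfloor$, and put
$$x=\Big\lfloor\frac{a-r_1\Delta}2\Big\rfloor=\Big\lfloor\frac{b+r_0\Delta}2\Big\rfloor,\qquad y=\Big\lfloor\frac{b+r_1\Delta}2\Big\rfloor=\Big\lfloor\frac{a-r_0\Delta}2\Big\rfloor .$$

Let $T$ be the community of $v$ and $Q$ the other one. For $w\in T\setminus\{v\}$, let $X_w$ and $Y_w$ count its precursor neighbors in $T\setminus\{v\}$ and in $Q$. Let $\psi$ be $0$ on $(-\infty,\eta\Delta]$, be $\frac12$ on $[2\eta\Delta,\infty)$, and be linear in between. Define
$$\pi_w=\begin{cases}\psi(x-X_w)\,\mathbf 1\{Y_w\ge y\}&\text{if $w$ is adjacent to $v$ in $G_{\rm pre}$},\\ \psi(y-X_w)\,\mathbf 1\{Y_w\ge x\}&\text{otherwise.}\end{cases}$$

> **Adversary II:**
> 1. Mark each $w\in T\setminus\{v\}$ independently with probability $\pi_w$.
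> 2. Choose uniformly a set $W$ of $k$ marked neighbors of $v$, and a set $I$ of $k$ marked non-neighbors. Put $S=\{v\}\cup W\cup I$ and $P=T\setminus S$.
> 3. Add edges from $S$ to $P$ and delete edges from $S$ to $Q$, as in Proposition 4.3. The resulting numbers of neighbors in $(P,Q)$ are $(x,y)$ for nodes of $W$, $(y,x)$ for nodes of $I$, and $(d,d)$ for $v$.
> 4. Make each of $S$, $P$ and $Q$ a clique. Delete all edges between $P$ and $Q$.
>
> If a step cannot be carried out, leave the graph unchanged.

**Lemma 4.1.** *A.a.s. step 2 can be carried out, and $v$ has at most $d$ precursor neighbors in $P$ and at least $d$ in $Q$.*

*Proof.* Fix a balanced $\sigma$. The variables $X_w,Y_w$ are independent of each other and of the edges at $v$. They are binomial, with means $a/2+o(\Delta)$ and $b/2+o(\Delta)$ and variances $(1+o(1))b/2$.

We use the de Moivre–Laplace theorem in the following form [Bol01, Ch. 1]. For a binomial of variance $\nu$, the tail on either side beyond $z$ standard deviations is $e^{-(1+o(1))z^2/2}$, provided $z\to\infty$ and $z=o(\nu^{1/6})$. Here a deviation of $r\Delta/2$ in a given direction therefore has probability $n^{-r^2/2+o(1)}$.

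So the expected numbers of marked neighbors and marked non-neighbors are at least
$$n^{\gamma-(r_1+4\eta)^2-o(1)}\qquad\text{and}\qquad n^{1-(r_0+4\eta)^2-o(1)} .$$
Both exceed $k=n^{\gamma/2+o(1)}$ by a polynomial factor.

Each count is a sum of indicators $f_w$. Two of them share only the pair $wz$, and both are nonincreasing in it. Hence $|D_{f_w}|\le\mathbb Ef_w/(1-p)$, and (1) gives $\mathrm{Cov}(f_w,f_z)\le2p\,\mathbb Ef_w\,\mathbb Ef_z$. By Chebyshev's inequality, both counts a.a.s. exceed $k$.

Finally, $v$ a.a.s. has $a/2-k+o(\mu)=b/2-\mu+o(\mu)$ neighbors in $P$, and $b/2+o(\mu)$ in $Q$. ∎

The nodes of $P$ are conditioned on not being chosen, which slightly biases their edges to $S$. The next lemma lets the adversary erase this bias by adding edges.

**Lemma 4.2.** *Let $0\le\delta\le1$. Let $N$ be a random $h$-subset of $P$, and suppose that exchanging one element changes the probability of a set by a factor of at most $1+\delta$. For $h\le h'\le|P|$, there is a coupling of $N$ with a uniform $h'$-subset $N'$ such that*
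$$\Pr(N\not\subseteq N')\le\Pr\big(\mathrm{Bin}(h',\delta)>h'-h\big).$$

*Proof.* List $N$ in uniformly random order. Given an initial segment $F$, the next element is $z\notin F$ with probability proportional to $\omega(z)=\Pr(F\cup\{z\}\subseteq N)$. Exchanging $z$ with $z'$ shows that $\omega(z)\le(1+\delta)\omega(z')$.

We can therefore generate $N$ from an infinite sequence of independent uniform draws from $P$. Skip a draw that is already in $F$. Accept any other draw $z$ with probability $\omega(z)/\max_{z'\notin F}\omega(z')$, which is at least $1-\delta$. Stop after $h$ acceptances.

Let $N'$ consist of the first $h'$ distinct values in the sequence. It is uniform. The first appearance of a value is never skipped. So $N\subseteq N'$ unless more than $h'-h$ of the first $h'$ unskipped draws are rejected. ∎

Let $\mathcal F$ record $\sigma$, $W$, $I$, and the numbers of precursor neighbors that each node of $S$ has in $P$ and in $Q$.

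**Proposition 4.3.** *Condition on $\mathcal F$, within the event of Lemma 4.1. The adversary can propose neighborhoods in $P$ and $Q$ for the nodes of $S$ that are independent uniform sets of the sizes in step 3. With probability $1-o(1)$ the proposal is a monotone change.*

*Proof.* Steps 1 and 2 see the edges between $T$ and $Q$ only through the counts $Y_w$. So the precursor neighborhoods in $Q$ of the nodes of $S$ are independent uniform sets of their recorded sizes, independent of all edges inside $T$. They are at least as large as required, and we pass to uniform subsets.

The neighborhood of $v$ in $P$ is uniform, by invariance under permutations of $P$. We extend it uniformly to size $d$.

Now let $w\in W\cup I$, and let $N$ be its precursor neighborhood in $P$. Condition for the moment on all other precursor edges as well. Sets of the recorded size have equal prior probability. So the law of $N$ is proportional to $\kappa$, the probability that steps 1 and 2 return $(W,I)$.

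As a function of one marking probability $\pi_z$, with $z\in P$, we have
$$\kappa=(1-\pi_z)\kappa_0+\pi_z\kappa_1,\qquad0\le\kappa_1\le\kappa_0,$$
because marking $z$ only adds a competitor in step 2.

Put $\delta=1/(\eta\Delta)$. Replacing $z\in N$ by $z'\notin N$ raises $\pi_z$ and lowers $\pi_{z'}$, each by between $0$ and $\delta/2$. It changes no other marking probability. All marking probabilities are at most $\frac12$, so the first change lowers $\kappa$ by a factor of at most $1+\delta$, and the second raises it by a factor of at most $1+\delta$.

Thus $N$ satisfies the hypothesis of Lemma 4.2. That hypothesis is preserved by mixtures. It therefore still holds if we condition only on $\mathcal F$ and on the precursor neighborhoods in $P$ of the nodes of $S$ already treated.

Treat the nodes of $W\cup I$ in turn, applying Lemma 4.2 to this conditional law with fresh randomness. Each proposal is uniform given the earlier ones, so the proposals are independent.

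By the definition of $\psi$, we always have $h'-h\ge\eta\Delta$, while $h'\delta\le a/(\eta\Delta)=o(\Delta)$. By the Chernoff bound, each containment fails with probability at most $2^{-\eta\Delta}$. A union bound finishes the proof. ∎

*Proof of Theorem 1.1, part 1, for $\gamma>0$.* The construction treats all nodes other than $v$ alike. So, up to $o(1)$ in total variation, it produces the following object.

- The size $|Q|$ has law $\mathrm{Bin}(n-1,\frac12)$, and $|W|=|I|=k$.
- Given the sizes, $(W,I,P,Q)$ is a uniform partition of $V\setminus\{v\}$.
- The graph consists of cliques on $S$, $P$ and $Q$, together with the independent uniform neighborhoods of step 3.

Rename $(W,I,P,Q)$ as $(I,W,Q,P)$. The graph is unchanged, and the last two rules still hold. The law of $|Q|$ is shifted by $2k$. Since $k=O(\sqrt{a\ln n})=o(\sqrt n)$, this shift costs $o(1)$ in total variation.

Now $\sigma_u\sigma_v=-1$ exactly when $u\in Q$, and a.a.s. $u\in P\cup Q$. In that case any guess is right under exactly one of the two namings. So it succeeds with probability at most $\frac12+o(1)$. ∎

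## 5 An SDP that Reaches the Threshold

We prove Theorem 1.3, which implies part 2 of Theorem 1.1. Assume $J\ge j\ln n$ for a constant $j>j^*(\gamma)\ge1$. Since $\ln(a/b)\le2\mu/b$ and $\ln(a/b)=O(1)$,
$$\mu^2\ge\tfrac j2\,b\ln n,\qquad\mu=\Omega(\sqrt{a\ln n}),\qquad a=\Omega(\ln n).\tag2$$

Let $A$ and $G$ denote the precursor and observed adjacency matrices. Put $\rho=(p+q)/2$ and
$$\Xi=A-\rho\mathbf 1\mathbf 1^\top-\tfrac\mu n\,\sigma\sigma^\top .$$
Thus $\Xi_{wz}=A_{wz}-p$ whenever $\sigma_w=\sigma_z$. We condition throughout on a balanced $\sigma$.

### 5.1 Margins in the Precursor

**Lemma 5.1.** *There are constants $\varepsilon>0$ and $0<s_1\le s_0$, with $s_0+s_1<2$, such that for every $w$ and all large $n$,*
$$\Pr\big(t_w<(1-s_1)\mu\big)\le n^{-\gamma/2-\varepsilon},\qquad\Pr\big(t_w<(1-s_0)\mu\big)\le n^{-1+\gamma/2-\varepsilon}.$$
*Moreover, a.a.s. every margin exceeds $-\mu$.*

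*Proof.* The margin has mean $\mu+O(p\sqrt{n\ln n})=(1+o(1))\mu$ and variance at most $a$. Bernstein's inequality gives
$$\Pr(t_w\le\mathbb Et_w-x)\le\exp\Big(-\frac{x^2}{2a+2x/3}\Big).\tag3$$

If the community of $w$ has $n'$ nodes, then
$$\mathbb E\,(b/a)^{t_w}=(1-p+q)^{n'-1}(1+p-q)^{n-n'}\le e^{O(\mu\sqrt{\ln n/n})}=e^{o(J)} .$$
The last step uses $J\ge2\mu^2/a=\Omega(\mu\sqrt{\ln n/a})$. So for each constant $s>0$,
$$\Pr(t_w\le-s\mu)\le e^{-(s-o(1))J}.\tag4$$
Taking $s=1$ and a union bound proves the last claim.

If $\gamma=0$, choose $s_0\in(1,2)$ with $(s_0-1)j>1$, and any $s_1\in(0,2-s_0)$. For small $\varepsilon$, the second bound follows from (4) and the first from (2) and (3).

If $\gamma>0$, substituting $b=a-2\mu$ in (2) gives $\mu\ge(1-o(1))\sqrt{(j/2)a\ln n}$. Put
$$c_1=\gamma/2+2\varepsilon,\qquad c_0=1-\gamma/2+2\varepsilon,\qquad s_i=2\sqrt{c_i/j}.$$
Since $j>j^*(\gamma)$, we have $s_0+s_1<2$ for small $\varepsilon$. Apply (3) with $x=(1-o(1))\sqrt{2c_ia\ln n}=o(a)$. This gives the bound $n^{-c_i+o(1)}$. ∎

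Define
$$\zeta=\frac{(2-s_0-s_1)\mu}7,\qquad K=\frac\zeta{10},\qquad\theta_i=(1-s_i)\mu-3\zeta\quad(i=0,1).$$
Then $\theta_1\ge\theta_0$ and
$$\theta_0+\theta_1=\zeta .\tag5$$
Let $V_i=\{w:t_w\ge\theta_i+2\zeta\}$, so that $V_1\subseteq V_0$. The **strong** nodes are those of $V_1$. By Lemma 5.1, each given node is a.a.s. strong.

**Lemma 5.2.** *A.a.s. the following hold.*

1. $\|\Xi\|\le K$.
2. *$|V\setminus V_1|\le n^{1-\gamma/2-\varepsilon/2}$ and $|V\setminus V_0|\le n^{\gamma/2-\varepsilon/2}\le\zeta$. In particular, $V_0=V$ if $\gamma=0$.*
3. *Every node has at most $\zeta$ precursor neighbors outside $V_1$.*

*Proof.* We use [LR15, Theorem 5.2]: if edges are independent with probabilities at most $a/n$, and $a=\Omega(\ln n)$, then a.a.s. $\|A-\mathbb EA\|=O(\sqrt a)$. Since $\Xi=A-\mathbb EA-p\,\mathrm{Id}$ and $\sqrt a=o(\mu)$, part 1 follows.

Part 2 follows from Lemma 5.1, Markov's inequality, and $\zeta\ge n^{\gamma/2-o(1)}$.

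For part 3, fix an integer $r>1/\varepsilon$ and distinct nodes $w,z_1,\dots,z_r$. Recompute the margins of the $z_i$, ignoring all pairs among these $r+1$ nodes. The new margins are independent of one another and of the edges $wz_i$. Each differs from the true margin by at most $r\le\zeta/2$.

If $z_i\notin V_1$, its new margin is below $(1-s_1)\mu-r$. That event implies $t_{z_i}<(1-s_1)\mu$, so it has probability at most $n^{-\gamma/2-\varepsilon}$.

Hence the expected number of ordered $r$-tuples of distinct neighbors of $w$ outside $V_1$ is at most $(an^{-\gamma/2-\varepsilon})^r$. A violation at $w$ creates at least $(\zeta/2)^r$ such tuples, so it has probability at most $n^{-r\varepsilon+o(1)}=o(1/n)$. ∎

From now on we assume the a.a.s. conclusions of both lemmas. The rest of the argument is deterministic and holds for every monotone change $G$.

For either community $C$, write $C_i=C\cap V_i$. Monotone changes never add crossing edges, so parts 2 and 3 give
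$$\sum_{z\in C_1}A_{wz}-\sum_{z\notin C_0}G_{wz}\ \ge\ t_w-2\zeta\ \ge\ \theta_i\qquad\text{for all }w\in C_i.\tag6$$

### 5.2 A Rough Partition

Let $Y$ maximize $\langle G-\rho\mathbf 1\mathbf 1^\top,Y\rangle$ over positive semidefinite matrices with unit diagonal. Let $X$ be the set of positive coordinates of a top eigenvector of $Y$.

This is the standard SDP, and the next bound is of the type proved by Fei and Chen [FC20] for equal community sizes. We include a short proof of the form we need.

**Lemma 5.3.** *One of the communities, which we call $T$, satisfies $|X\triangle T|\le K/p$.*

*Proof.* Write $Y_{wz}=\sigma_w\sigma_z\langle x_w,x_z\rangle$ with unit vectors $x_w$. Let $B_{wz}=(A_{wz}-\rho)\sigma_w\sigma_z$ and $y_w=x_w-\frac1n\sum_zx_z$.

Compare $Y$ with $\sigma\sigma^\top$, and use $(G_{wz}-A_{wz})\sigma_w\sigma_z\ge0$. This gives
$$0\ge\sum_{w,z}B_{wz}\big(1-\langle x_w,x_z\rangle\big)=\sum_w(B\mathbf 1)_w\|y_w\|^2-\sum_{w,z}B_{wz}\langle y_w,y_z\rangle .$$
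Since $\sum_wy_w=0$, the constant part $\mu/n$ of $B$ drops out of the last sum. That sum is therefore at most $K\sum_w\|y_w\|^2$. Also $(B\mathbf 1)_w=t_w+o(\mu)$. Hence
$$\sum_w\big(t_w-K-o(\mu)\big)\|y_w\|^2\le0 .$$
The coefficient is at least $\zeta$ on $V_1$ and at least $-2\mu$ elsewhere. As $\|y_w\|\le2$, we obtain
$$D:=\sum_w\|y_w\|^2=O(|V\setminus V_1|)=o(K/p).$$

We have $\sigma^\top Y\sigma/n=n-D$ and $\mathrm{tr}\,Y=n$. So every eigenvalue of $Y$ other than the largest is at most $D$. A suitably signed top unit eigenvector $\xi$ then satisfies $\langle\xi,\sigma/\sqrt n\rangle\ge1-2D/n$. Thus $\|\sqrt n\,\xi-\sigma\|^2\le4D$, and at most $4D$ signs are wrong. ∎

### 5.3 Certifying Individual Nodes

The second program searches for a community near $X$, together with precursor edges that explain it. Searching for an uncorrupted object that obeys a spectral bound is a familiar idea in robust estimation; see for example [LM22]. Arguing that disagreements would form a small dense subgraph goes back at least to Alon and Kahale [AK97]. What we add is the pairing of two margin levels through (5).

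A *claim* is a pair $\ell=(w,i)\in V\times\{0,1\}$, read as "$w\in T_i$". The variables are a matrix $M\succeq0$ indexed by claims, with diagonal entries $m_\ell$, and numbers $E_{\ell,z}$ for $z\in V$. One should read $E_{(w,i),z}$ as "$w\in T_i$, $z\in T_1$, and $wz$ is a precursor edge".

> **Program.** For all claims $\ell=(w,i)$, nodes $z$, and $i'\in\{0,1\}$:
>
> (C1) $0\le M_{\ell,(z,i')}\le m_\ell\le1$ and $0\le E_{\ell,z}\le G_{wz}m_\ell$.
>
> (C2) $p\sum_{z\notin X}M_{\ell,(z,i')}\le Km_\ell$.
>
> (C3) $\sum_zE_{\ell,z}-\sum_zG_{wz}\big(m_\ell-M_{\ell,(z,0)}\big)\ge\theta_im_\ell$.
>
> (C4) For all real vectors $f,g$,
> $$\sum_{\ell,z}f_\ell\,g_z\big(E_{\ell,z}-pM_{\ell,(z,1)}\big)\le K\Big(\sum_\ell m_\ell f_\ell^2+\sum_zm_{(z,1)}g_z^2\Big).$$

Condition (C4) says that a quadratic form in $(f,g)$, with coefficients linear in the variables, is nonnegative. It is a single linear matrix inequality.

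**Proposition 5.4.** *There is a feasible point with $m_{(w,1)}=1$ for every $w\in T_1$.*

*Proof.* Let $\chi_{(w,i)}=\mathbf 1\{w\in T_i\}$. Take $M=\chi\chi^\top$ and $E_{(w,i),z}=\chi_{(w,i)}A_{wz}\chi_{(z,1)}$.

Condition (C1) holds because edges inside $T$ are never deleted. Condition (C2) follows from Lemma 5.3, and (C3) is (6).

The left side of (C4) equals $\tilde f^\top\Xi\tilde g$, where $\tilde f_w=\sum_if_{(w,i)}\chi_{(w,i)}$ and $\tilde g_z=g_z\chi_{(z,1)}$. This is at most $\frac K2(\|\tilde f\|^2+\|\tilde g\|^2)$, and $\|\tilde f\|^2\le2\sum_\ell m_\ell f_\ell^2$. ∎

**Proposition 5.5.** *Let $C=V\setminus T$. Every feasible point has $m_{(w,1)}=0$ for all $w\in C_0$.*

*Proof.* Consider the following set of false claims and its total weight:
$$\Lambda=\{(w,i):w\in C_{1-i}\},\qquad U=\sum_{\ell\in\Lambda}m_\ell .$$
Fix $\ell=(w,i)\in\Lambda$. By (C1), and because edges inside $C$ are never deleted,
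$$\sum_zE_{\ell,z}\le\sum_{z\in C_0}E_{\ell,z}+m_\ell\sum_{z\notin C_0}G_{wz},$$
$$\sum_zG_{wz}\big(m_\ell-M_{\ell,(z,0)}\big)\ge\sum_{z\in C_1}A_{wz}\big(m_\ell-M_{\ell,(z,0)}\big).$$
Substitute these into (C3), and apply (6) to $w\in C_{1-i}$. By (5),
$$\zeta\,m_\ell=(\theta_i+\theta_{1-i})\,m_\ell\le\sum_{z\in C_0}E_{\ell,z}+\sum_{z\in C_1}A_{wz}M_{\ell,(z,0)} .\tag7$$

We now sum (7) over $\Lambda$. Splitting $C$ into $C\setminus X$ and $C\cap X$, conditions (C1), (C2) and Lemma 5.3 give
$$p\sum_{z\in C}M_{\ell,(z,i')}\le2Km_\ell\qquad(i'=0,1).\tag8$$

For the first term of (7), apply (C4) with $f=\mathbf 1_\Lambda$ and $g=\mathbf 1_{C_0}$. The claims $(z,1)$ with $z\in C_0$ lie in $\Lambda$. So, using (8),
$$\sum_{\ell\in\Lambda}\sum_{z\in C_0}E_{\ell,z}\le2KU+2KU .$$

For the second term, write $A_{wz}=p+\Xi_{wz}$. By (8), the constant part contributes at most $2KU$. Let $M$ be the Gram matrix of vectors $e_\ell$, and set $F_w=\sum_{i:(w,i)\in\Lambda}e_{(w,i)}$. Then $\sum_w\|F_w\|^2\le2U$ and $\sum_{z\in C_1}\|e_{(z,0)}\|^2\le U$. Therefore
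$$\sum_{w\in C}\sum_{z\in C_1}\Xi_{wz}\langle F_w,e_{(z,0)}\rangle\le\sqrt2\,KU .$$

Altogether $10KU=\zeta U\le8KU$, which forces $U=0$. ∎

*Proof of Theorem 1.3.* For each node $w$, maximize $m_{(w,1)}$ over the program. Output $+1$ if the value exceeds $\frac12$, and $-1$ otherwise. By Proposition 5.4, all of $T_1$ receives $+1$. By Proposition 5.5, all of $C_0\supseteq C_1$ receives $-1$. So every strong node is correct.

If $\gamma=0$ then $C_0=C$, so the nodes whose value exceeds $\frac12$ all lie in $T$. Run the program again with $V\setminus X$ in place of $X$. This yields a subset of $C$ containing $C_1$. Label these two sets and abstain elsewhere.

Finite precision suffices. An additive error of $1$ in the first SDP changes the bound on $D$ by at most $1/\zeta$. In the second, relax each scalar inequality by $n^{-3}$ and each matrix inequality by $n^{-3}\mathrm{Id}$. The feasible region is then bounded and contains a ball of inverse polynomial radius around the point of Proposition 5.4. The final inequality of Proposition 5.5 gains an additive $O(1/n)$, so false claims still have weight $o(1)$. The ellipsoid method therefore separates the two cases in polynomial time. ∎

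## 6 Conclusion

Robustness on average and robustness at a named node have very different prices. The first costs at most a constant factor in signal-to-noise ratio [MPW16]. The second costs a factor of order $\ln n$, and semidefinite programming attains its sharp threshold.

Our theorem does not cover the critical window, unbounded ratios $a/b$, or degrees of order $n/\ln n$ and above. Both of our adversaries add edges, so the threshold against an adversary that may only delete them is also open.

## References

- [ABH16] E. Abbe, A. Bandeira, G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.
- [AK97] N. Alon, N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.*, 1997.
- [Bol01] B. Bollobás. *Random Graphs*, 2nd ed. Cambridge, 2001.
- [BS95] A. Blum, J. Spencer. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms*, 1995.
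- [CD18] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- [DKMZ11] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.
- [FC20] Y. Fei, Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. *IEEE Trans. Inf. Theory*, 2020.
- [FK01] U. Feige, J. Kilian. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci.*, 2001.
- [GV16] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields*, 2016.
- [HHM+26] S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.
- [HLL83] P. Holland, K. Laskey, S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks*, 1983.
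- [HWX16] B. Hajek, Y. Wu, J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Trans. Inf. Theory*, 2016.
- [LM22] A. Liu, A. Moitra. Minimax rates for robust community detection. *FOCS*, 2022.
- [LR15] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.
- [Mas14] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- [MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*, 2015.
- [MNS16] E. Mossel, J. Neeman, A. Sly. Consistency thresholds for the planted bisection model. *Electron. J. Probab.*, 2016.
- [MNS18] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
- [MPW16] A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.
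- [WMWR18] M. Waniek, T. Michalak, M. Wooldridge, T. Rahwan. Hiding individuals and communities in a social network. *Nature Human Behaviour*, 2018.
- [ZAG18] D. Zügner, A. Akbarnejad, S. Günnemann. Adversarial attacks on neural networks for graph data. *KDD*, 2018.
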